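# Convergence of the Self-Updating Process under Arbitrary Update Schedules, for Exponential and Generic Proximity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-updating process of Chen and Shiu, also known as blurring mean shift, converges for every decreasing proximity function when all subjects move at once. In this paper each subject may take, at each iteration, any fraction between 0 and 1 of its step, with no assumption of fairness or randomness. We prove that the process still converges, for all finite data sets in every dimension, when the proximity is a truncated exponential or Gaussian function of the Euclidean distance, or more generally a function of what we call exponential type. For these functions the number of displacements of size $\varepsilon$ grows at most polynomially in $1/\varepsilon$, uniformly over schedules. For each cutoff radius $r$, convergence under all schedules also holds for a Baire-generic continuous decreasing function on $[0,r]$. It does not hold for all decreasing functions: with a linear one, a process of four subjects can oscillate forever.

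KEY WORDS: clustering, blurring mean shift, asynchronous updating, Ax's theorem.

## 1. Introduction

One way to find groups in data is to let the data points attract each other until they gather. The self-updating process (SUP) of Chen and Shiu (2007), a form of the blurring mean shift (Cheng, 1995), does so by repeatedly replacing every point with a weighted average of the points near it. Chen and Shiu showed that the process converges whenever the weight decreases with distance. Their theorem requires all subjects to take full steps simultaneously. In practice one may overwrite the points one at a time, distribute them among processors of different speeds, or hold some of them fixed.

Later convergence results are of two types. Those of the first type allow general weights but keep the subjects in step with each other. Chen (2015) and Yamasaki and Tanaka (2024) studied the simultaneous update, and the latter obtained rates. More generally, repeated averaging converges if every subject retains a fixed share of its own position and the influence of $i$ on $j$ is within a fixed factor of that of $j$ on $i$ (Touri and Nedić, 2014, Bolouki and Malhamé, 2016). This covers every decreasing weight, provided the step sizes of any two subjects stay within a fixed ratio. Random updates that are balanced in expectation can be treated similarly (Touri and Langbort, 2014). A general schedule has no such balance.

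Results of the second type allow unbalanced steps but concern the flat weight of the Hegselmann–Krause model, whose equilibrium equations are linear once the neighbors are known. Chazelle and Wang (2017) introduced arbitrary step sizes in that model. They bounded the sum of the squared steps, and proved convergence when each subject either always moves fully or never moves. Li (2021) gave further sufficient conditions on the step sizes.

In this paper we allow arbitrary step sizes together with weights that vary with distance. The theorem of Chen and Shiu does not extend to this setting in full, as we show with the weight $1-d$. We prove that it does extend for the truncated exponential weight that they recommend, for Gaussian weights, and for every weight of exponential type (Definition 1). It also extends for a generic continuous decreasing weight on $[0,r]$, cut off at $r$. For exponential type we prove in addition that
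$$\sum_k\|X^{(t_{k+1})}-X^{(t_k)}\|^q\le C\qquad\text{for all } t_0<t_1<\cdots,$$
where $X^{(t)}$ is the configuration at time $t$, and $C$ and $q$ do not depend on the schedule. Distances are Euclidean throughout, and weights that fall continuously to zero at a cutoff are not covered.

Several ingredients come from earlier work. Our energy inequality combines those of Chazelle and Wang (2017) and Yamasaki and Tanaka (2024). Chazelle and Wang also used finiteness of the set of equilibria in treating fixed subjects. Wang (2026) applied the transcendence theorem of Ax (1971) to show that a homoscedastic Gaussian mixture has finitely many critical points, and Améndola and Rodriguez (2026) and Okuno (2026) extended this to all Gaussian mixtures. Lemma 3 adapts that idea to many interacting points with directed influences. Bounds on displacement in terms of lost energy are known for products of projections (Kirchheim et al., 2009).

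Section 2 describes the algorithm, and Section 3 works out two examples, the second of which is the counterexample. Section 4 proves the convergence theorem. Section 5 applies it to segmentation, and Section 6 concludes.

## 2. Algorithm

Guests at a reception form circles of conversation without any common signal. Some walk briskly, some drift, and some stay at their tables. A seated guest draws others without being drawn in return. The following version of SUP has the same freedom.

Let $f:[0,\infty)\to[0,1]$ be nonincreasing with $f(0)=1$. We also allow fixed couplings $c_{ij}=c_{ji}\ge0$ with $c_{ii}>0$, which can represent sample weights or a neighborhood graph. A common rescaling of the couplings changes nothing, so we assume $c_{ii}\ge1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest absolute value of a coordinate.

1. Start from a configuration $X^{(0)}=(X_1^{(0)},\dots,X_N^{(0)})$ of points in $R^p$.

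2. At time $t$, choose any step sizes $\alpha_i^{(t)}\in[0,1]$. With $w_{ij}=c_{ij}f(|X_i^{(t)}-X_j^{(t)}|)$, set
$$X_i^{(t+1)}=(1-\alpha_i^{(t)})X_i^{(t)}+\alpha_i^{(t)}\,\frac{\sum_{j}w_{ij}X_j^{(t)}}{\sum_{j}w_{ij}}.\tag{1}$$

3. Increase $t$ and return to step 2.

The array $(\alpha_i^{(t)})$ is the *schedule*. It may depend on the data and on the past in any way. The original SUP has $c_{ij}=1$ and $\alpha_i^{(t)}=1$, and its recommended proximity is
$$f(d)=\begin{cases}\exp(-d/\lambda)& d\le r\\ 0& d>r.\end{cases}\tag{2}$$

We call $G_i^{(t)}=\sum_jw_{ij}(X_j^{(t)}-X_i^{(t)})$ the *force* on subject $i$. With $D_i^{(t)}=\sum_jw_{ij}\ge1$, the step in (1) is
$$\Delta_i^{(t)}=\alpha_i^{(t)}G_i^{(t)}/D_i^{(t)}.$$

## 3. Examples

Both examples are exact calculations with $p=1$ and $c_{ij}=1$. We write $\varphi(d)=d\,f(d)$.

**Example 1.** Take (2) with $\lambda=1$. Fix two subjects at $\pm L$, where $2L\le r$, and place a third at $u\in(-L,L)$. The force on it is
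$$\varphi(L-u)-\varphi(L+u)=2e^{-L}(L\sinh u-u\cosh u).$$
For $L>1$ there are three equilibria. For $L=1$ the force is $-\frac{2}{3e}u^3+O(u^5)$. Thus, even when the neighbors are known, equilibria need be neither unique nor nondegenerate.

**Example 2.** Let $3/4\le r\le1$, and let $f(d)=1-d$ for $d\le r$ and $f(d)=0$ otherwise. This function meets the conditions of Chen and Shiu. Start from
$$X_1=-0.5,\qquad X_2=0,\qquad X_3=0.6,\qquad X_4=1.$$
Put $e_0=0$ and $e_k=10^{-4}2^{-k}$ for $k\ge1$. One subject moves at a time, in phases $k=1,2,\dots$

- If $k$ is odd, $X_2$ moves left by $e_{k-1}+e_k$, and then $X_3$ moves to $0.7$.
- If $k$ is even, $X_4$ moves left by $e_{k-1}+e_k$, and then $X_3$ moves to $0.6$.

We check that (1) permits these moves. At all times $X_2\in[-0.001,0]$, $X_3\in[0.6,0.7]$ and $X_4\in[0.999,1]$. Hence
$$G_2=-\varphi(X_2-X_1)+\varphi(X_3-X_2)+\varphi(X_4-X_2)\le-0.249+0.24+0.001=-0.008,$$
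and $G_4\le-\varphi(X_4-X_3)\le-0.2$. Since $D_i\le4$, a full step of either subject goes at least $0.002$ to the left. The required moves are therefore fractions of full steps.

After the first move of phase $k$, the number $g=X_4-X_2-1$ equals $(-1)^{k+1}e_k$, and
$$G_3=\varphi(X_4-X_3)-\varphi(X_3-X_2)=g\,(2X_3-X_2-X_4).$$
The last factor is at least $0.2$. Each full step thus carries $X_3$ at least $e_k/20$ in the direction of its target. Finitely many steps, the last one shortened if necessary, reach the target exactly. So $X_3$ visits both $0.6$ and $0.7$ infinitely often, and the process does not converge.

The cause is that $X_3$ has a whole interval of equilibria when $g=0$. The next section shows that, for regular functions, excluding such intervals is enough for convergence.

## 4. Convergence

A function is *semialgebraic* if its graph is a finite union of sets defined by finitely many real polynomial equations and inequalities.

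**Definition 1.** *The function $f$ is* regular *if $[0,\infty)$ is partitioned into finitely many intervals, possibly single points, such that on each piece $J$ it agrees with a continuous function $f_J$ on the closure $\bar J$ that is either identically zero or everywhere positive. A regular $f$ is of* exponential type *if on each positive piece*
$$f_J(d)=A\big(e^{h_1(d)},\dots,e^{h_m(d)}\big),\qquad d\in\bar J,$$
*where $A$ is semialgebraic and the $h_l$ are continuous and semialgebraic on $\bar J$. These functions may depend on $J$.*

Exponential type includes $\exp(-(d/\lambda)^\nu)$ for rational $\nu>0$, finite mixtures of such functions, and the logistic function $2/(1+e^{d/\lambda})$, each with or without a cutoff. In particular it includes (2).

We begin with an energy, which needs no regularity. Let $\kappa=\min_i c_{ii}/\sum_jc_{ij}$, and define
$$\Phi(s)=\int_0^sf(\sqrt v)\,dv,\qquad E^{(t)}=\frac1{2\kappa}\sum_{i<j}c_{ij}\Phi\big(|X_i^{(t)}-X_j^{(t)}|^2\big)\ge0.$$

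**Lemma 1.** *For every schedule,*
$$E^{(t)}-E^{(t+1)}\ \ge\ \sum_i|G_i^{(t)}|\,|\Delta_i^{(t)}|\ \ge\ \sum_i|\Delta_i^{(t)}|^2.$$

*Proof.* Since $f$ is nonincreasing, $\Phi(s')-\Phi(s)\le f(\sqrt s)(s'-s)$ for all $s,s'\ge0$. Omitting the time index on the right,
$$\begin{aligned}2\kappa(E^{(t+1)}-E^{(t)})&\le\sum_{i<j}w_{ij}\big(2\langle X_i-X_j,\Delta_i-\Delta_j\rangle+|\Delta_i-\Delta_j|^2\big)\\&\le-2\sum_i\langle G_i,\Delta_i\rangle+2\sum_i(D_i-c_{ii})|\Delta_i|^2.\end{aligned}$$
Now $\langle G_i,\Delta_i\rangle=|G_i||\Delta_i|$, $D_i-c_{ii}\le(1-\kappa)D_i$ and $D_i|\Delta_i|\le|G_i|$. These give the first inequality. The second follows from $D_i\ge1$. □

We also need a quantitative form of the discrete maximum principle.

**Lemma 2.** *Let $v_i\in R^p$ be indexed by a set of at most $N$ subjects, and let $P$ be a nonempty subset. For $i\notin P$ let $\beta_{ij}\in\{0\}\cup[\beta,\beta']$, where $\beta>0$. Suppose that a directed path of positive weights leads from every $i\notin P$ to $P$, and that*
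$$\Big\|\sum_j\beta_{ij}(v_j-v_i)\Big\|\le\eta\qquad(i\notin P).$$
*Then $\max_i\|v_i\|\le\max_{i\in P}\|v_i\|+H\eta$, where $H$ depends only on $N,\beta,\beta'$.*

*Proof.* Treating each coordinate and each sign separately, it suffices to bound real numbers $v_i$ from above. Put $z_i=\max_jv_j-v_i\ge0$. For $i\notin P$ the hypothesis gives $\sum_j\beta_{ij}z_j\le N\beta'z_i+\eta$. Hence $z_j\le(N\beta'z_i+\eta)/\beta$ whenever $\beta_{ij}>0$. Start at an index with $z_i=0$ and follow at most $N-1$ arcs to some $j\in P$. Iterating the inequality gives $z_j\le H\eta$. □

The next definition describes equilibria in which some subjects are held still. The influences are directed, because two subjects at the cutoff distance may be in range when one of them moves and out of range when the other does.

**Definition 2.** *Let $f$ be regular. A* pinned system *consists of a nonempty set $P\subseteq\{1,\dots,N\}$, points $a_i\in R^p$ for $i\in P$, and arcs $i\to j$ with $i\notin P$ and $j\ne i$, such that a directed path leads from every $i\notin P$ to $P$. Each arc carries a number $b_{ij}>0$ and a positive piece $J_{ij}$. A* solution *is a configuration $y$ with $|y_i-y_j|\in\bar J_{ij}$ on every arc and*
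$$y_i=a_i\ \ (i\in P),\qquad\sum_{j:\,i\to j}b_{ij}f_{J_{ij}}(|y_i-y_j|)(y_j-y_i)=0\ \ (i\notin P).\tag{3}$$
*We call $f$* rigid *if, for all $N$, $p$ and every pinned system, no coordinate projection of the solution set contains an interval of positive length.*

To verify rigidity we use two published results.

**(A)** (Ax, 1971, Theorem 3.) Let $u_1,\dots,u_k$, $k\ge1$, be real analytic functions on an open interval, no nontrivial rational linear combination of which is constant. Then the field $R(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ has transcendence degree at least $k+1$ over $R$.

**(B)** (See van den Dries and Miller, 1996.) Call a set or function *definable* if it can be defined by a first-order formula over the reals from polynomials and from analytic functions restricted to compact boxes. An infinite definable set contains the image of an injective definable map on an open interval. A definable function on an interval is analytic outside a finite set. If it tends to $0$ as $\eta\downarrow0$, then it is $O(\eta^\gamma)$ for some $\gamma>0$.

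**Lemma 3.** *If $f$ is of exponential type, every pinned system has finitely many solutions. In particular, $f$ is rigid.*

*Proof.* We first record an algebraic fact. Suppose $z$ is a tuple of analytic functions on an open interval, $A$ is semialgebraic, and $v=A(z)$ is analytic. Then $v$ is algebraic over $R(z)$.

Indeed, the graph of $A$ is a finite union of sets $\{Q=0,Q_1>0,\dots,Q_n>0\}$ given by polynomials. One of them contains $(z(s),v(s))$ for uncountably many $s$, so its polynomial $Q$ satisfies $Q(z,v)\equiv0$. For such an $s$ the polynomial $Q(z(s),\cdot)$ is nonzero, since a graph contains no vertical segment. Hence $Q(z,\cdot)$ is a nonzero polynomial over $R(z)$ with root $v$.

By Lemma 2 with $\eta=0$, the solution set of (3) is bounded. The exponentials are therefore evaluated on a bounded range, and the set is definable. Suppose it is infinite. By (B), it contains an injective definable curve $y(s)$. Shrink the parameter interval so that $y$, all weights $f_{J_{ij}}(|y_i-y_j|)$ and all their exponents $h_l(|y_i-y_j|)$ are analytic in $s$.

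Among the exponents, choose a maximal family $u_1,\dots,u_k$ that is rationally independent modulo constants. Let $F=R(e^{u_1},\dots,e^{u_k})$. The following functions are, in turn, algebraic over $F$.

1. The exponential of each exponent, because some positive integer power of it lies in $F$.
2. Each weight, by the algebraic fact.
3. Each coordinate of $y$. With the weights regarded as coefficients, (3) is a square linear system for $y$. By Lemma 2 its homogeneous version has only the zero solution, so Cramer's rule expresses $y$ rationally in the weights.
4. Each of $u_1,\dots,u_k$, because it is a semialgebraic function of $y$.

If $k=0$, then $y$ is algebraic over $R$ and hence constant, a contradiction. If $k\ge1$, then $R(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ is algebraic over $F$. Its transcendence degree is at most $k$, which contradicts (A). □

For $0<r<\infty$, let $\mathcal K_r$ be the space of continuous nonincreasing functions $f:[0,r]\to[0,1]$ with $f(0)=1$, extended by zero beyond $r$. It is complete in the uniform metric. A member with $f(r)>0$ is regular, with pieces $[0,r]$ and $(r,\infty)$.

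**Lemma 4.** *There is a dense $G_\delta$ set $\mathcal G_r\subset\mathcal K_r$ whose members are all regular and rigid.*

*Proof.* The equations (3), with every $J_{ij}=[0,r]$, make sense for all $f\in\mathcal K_r$. Let $\mathcal B_n$ consist of those $f$ that admit a system with $N,p\le n$ and $b_{ij}\in[1/n,n]$ for which some coordinate of the solutions with $\|y\|\le n$ covers an open interval of length $1/n$.

The set $\mathcal B_n$ is closed. To see this, let $f_m\to f$ with $f_m\in\mathcal B_n$. Along a subsequence, $N$, $p$, $P$, the arcs and the coordinate are fixed, while the $a_i$, the $b_{ij}$ and the endpoints of the intervals converge. Take $\xi$ in the limiting open interval. For large $m$, the $m$th system has a solution of norm at most $n$ whose coordinate is $\xi$. Any limit point of these solutions solves the limiting system for $f$. Thus $f\in\mathcal B_n$.

The functions $e^{-h}$, with $h$ continuous, piecewise linear, nondecreasing and $h(0)=0$, are dense in $\mathcal K_r$: interpolate $-\log\max(f,\epsilon)$ on a fine grid. For such a function, splitting $[0,r]$ at the knots writes every solution set as a finite union of sets covered by Lemma 3. These functions therefore lie in no $\mathcal B_n$, and they also avoid the closed set $\{f:f(r)=0\}$.

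All these closed sets are thus nowhere dense. Let $\mathcal G_r$ be the complement of their union, and apply Baire's theorem. □

We now pass from equilibria to trajectories. The set of moving subjects and the set of neighbors may both change forever, so no single pinned system governs the process.

Fix a regular rigid $f$, the numbers $N$ and $p$, the couplings, and a cube $B=\{x\in R^{Np}:\|x\|\le\rho\}$ containing $X^{(0)}$. Since (1) takes convex combinations, the process stays in $B$. Constants below may depend on these fixed objects, but not on the schedule or on $X^{(0)}\in B$.

A *rule* $\sigma$ consists of a subject $i$ and a piece $J_j$ for each $j\ne i$. Its domain and force are
$$U_\sigma=\{x\in B:|x_i-x_j|\in\bar J_j\text{ for all }j\ne i\},\qquad G_\sigma(x)=\sum_{j\ne i}c_{ij}f_{J_j}(|x_i-x_j|)(x_j-x_i).$$
Discard the rules with empty domain, and let $M$ be the number that remain. The rule *points to* $j$ if $c_{ij}>0$ and $J_j$ is a positive piece. By compactness, the nonzero weights of all rules on their domains lie in one interval $[\beta,\beta']$ with $\beta>0$. Define
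$$\psi_\sigma(x)=\min_{y\in U_\sigma}\big(\|x-y\|+\|G_\sigma(y)\|\big).$$
This function is 1-Lipschitz, and it vanishes exactly when $x\in U_\sigma$ and $G_\sigma(x)=0$. At time $t$, subject $i$ *uses* the rule $\sigma$ whose pieces contain its current distances, and then
$$|G_i^{(t)}|\ge\psi_\sigma(X^{(t)}).\tag{4}$$

A set $S$ of rules defines a directed graph on the subjects, with $i\to j$ if some rule of $i$ in $S$ points to $j$. A *sink* is a strongly connected component with no outgoing arc. In particular, a subject with no rule in $S$ forms a sink. Let $P_S$ be the union of the sinks; every subject has a path to it. For $a\in B$ and $\eta\ge0$ put
$$Y(S,a,\eta)=\{y\in B:\ \psi_\sigma(y)\le\eta\text{ for }\sigma\in S,\ \ \|y_i-a_i\|\le\eta\text{ for }i\in P_S\}.$$
Let $\mu(\eta)$ be the supremum, over $S$ and $a$, of the lengths of the intervals contained in a coordinate projection of $Y(S,a,\eta)$.

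**Lemma 5.** *(i) There is a constant $H_1$ such that, if $\psi_\sigma(x)\le\eta$ for all $\sigma\in S$, then $\|x_i-x_l\|\le H_1\eta$ whenever $i$ and $l$ are in the same sink.*

*(ii) $\mu(\eta)\to0$ as $\eta\downarrow0$. If $f$ is of exponential type, there are $C_1$ and $\gamma\in(0,1]$ with $\mu(\eta)\le C_1\eta^\gamma$ for all $\eta>0$.*

*Proof.* (i) Fix $l$ in a sink $K$. For each other $i\in K$, choose a rule $\sigma\in S$ of $i$ that points to the next vertex on a shortest path to $l$. This rule points only into $K$. Let $\beta_{ij}$ be its weights at a point $y$ attaining the minimum in $\psi_\sigma(x)$. Since $\|x-y\|\le\eta$ and $\|G_\sigma(y)\|\le\eta$,
$$\Big\|\sum_j\beta_{ij}(x_j-x_i)\Big\|\le(1+2N\beta')\eta.$$
Apply Lemma 2 on $K$, with $P=\{l\}$ and $v_i=x_i-x_l$.

(ii) Suppose $\mu(\eta)\not\to0$. Then there are $\eta_m\to0$ and $a^m\to a$, a fixed $S$ and a fixed coordinate, such that the projections of $Y(S,a^m,\eta_m)$ contain intervals of a fixed positive length with convergent endpoints. By compactness and the continuity of the $\psi_\sigma$, the projection of $Y(S,a,0)$ contains the limiting open interval.

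For each $i\notin P_S$, choose a rule of $i$ in $S$ that points to the next vertex on a shortest path to $P_S$. Draw arcs from $i$ to all subjects to which this rule points, with the pieces of the rule and $b_{ij}=c_{ij}$. This gives a pinned system that is solved by every point of $Y(S,a,0)$, contrary to rigidity.

If $f$ is of exponential type, each $G_\sigma$ is definable on $U_\sigma$. So are the $\psi_\sigma$ and $\mu$, which are obtained from them by first-order formulas. The power bound follows from (B) for small $\eta$, and from $\mu\le2\rho$ for all other $\eta$. □

The central step is that a small loss of energy permits only a small displacement, however long the time interval.

**Lemma 6.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for all schedules and all $s\le t$,*
$$E^{(s)}-E^{(t)}\le\delta^2\quad\Longrightarrow\quad\|X^{(t)}-X^{(s)}\|<\varepsilon.$$
*If $f$ is of exponential type, there are constants $C_2$ and $q$ such that*
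$$\|X^{(t)}-X^{(s)}\|^q\le C_2\,(E^{(s)}-E^{(t)}).\tag{5}$$

*Proof.* Put $H_2=6H_1+4$ and $\varepsilon_0=\varepsilon$. By Lemma 5(ii), we can choose positive numbers $\varepsilon_1,\dots,\varepsilon_{M+1}$ with
$$\varepsilon_{k+1}\le\varepsilon_k/2,\qquad\mu(H_2\varepsilon_{k+1})<\varepsilon_k\qquad(0\le k\le M).\tag{6}$$
Let $\delta=\varepsilon_{M+1}$. Suppose that $E^{(s)}-E^{(t)}\le\delta^2$ and $\|X^{(t)}-X^{(s)}\|\ge\varepsilon$. By Lemma 1, every step between $s$ and $t$ has norm at most $\delta$.

*Step 1: separating the rules.* For $0\le k\le M$, say that an integer interval $I\subseteq[s,t]$ has *level* $k$ if

- the set $\{X^{(\tau)}:\tau\in I\}$ has $\|\cdot\|$-diameter at least $\varepsilon_k$, and
- at least $k$ rules satisfy $\psi_\sigma(X^{(\tau)})\ge\varepsilon_k$ for all $\tau\in I$.

The interval $[s,t]$ has level $0$. Let $k$ be the largest level that occurs, and let $I$ have that level. Let $S$ be the set of rules for which $\psi_\sigma(X^{(\tau)})<\varepsilon_k$ at some $\tau\in I$, and write $\eta=\varepsilon_{k+1}\ge\delta$. We show that
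$$\psi_\sigma(X^{(\tau)})\le3\eta\qquad(\sigma\in S,\ \tau\in I).\tag{7}$$

Suppose (7) fails for $\sigma$ and $\tau$. At some time in $I$, the configuration is at distance at least $\varepsilon_k/2\ge\eta$ from $X^{(\tau)}$. Go from $\tau$ toward that time, forward or backward, and stop when the distance from $X^{(\tau)}$ is first at least $\eta$.

On the interval $I'$ so obtained, the diameter is at least $\eta$, and all configurations lie within $\eta+\delta\le2\eta$ of $X^{(\tau)}$. Hence $\psi_\sigma\ge\eta$ throughout $I'$. The same inequality holds for the rules outside $S$, of which there are at least $k$. So $k+1\le M$ and $I'$ has level $k+1$. This contradicts the choice of $k$ and proves (7).

*Step 2: the sinks hardly move.* Consider the steps between consecutive times of $I$ that are taken by subjects using rules outside $S$. By (4), the force at each of them is at least $\varepsilon_k$. By Lemma 1, their total length is at most $\delta^2/\varepsilon_k\le\eta$.

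Let $a$ be the configuration at the first time of $I$. Take a sink $K$ and $l\in K$, and put
$$z(\tau)=\max_{i\in K}\|X_i^{(\tau)}-a_l\|.$$
Initially $z\le3H_1\eta$, by (7) and Lemma 5(i). A member of $K$ that uses a rule in $S$ moves to a convex combination of current positions in $K$, so its step cannot increase $z$. The other steps increase $z$ by at most $\eta$ in total. Therefore
$$\|X_i^{(\tau)}-a_i\|\le(6H_1+1)\eta\qquad(i\in P_S,\ \tau\in I).\tag{8}$$

*Step 3: the contradiction.* Join the successive configurations $X^{(\tau)}$, $\tau\in I$, by line segments. The resulting path lies in $B$. Along it, (8) persists by convexity, and $\psi_\sigma\le3\eta+\delta\le4\eta$ for all $\sigma\in S$. So the path lies in $Y(S,a,H_2\eta)$. Its diameter is at least $\varepsilon_k$, so one of its coordinates covers an interval of that length. This contradicts (6) and proves the first assertion.

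*Step 4: the power bound.* Let $f$ be of exponential type. By Lemma 5(ii), for a small enough constant $b>0$, the choice $\varepsilon_{k+1}=b\,\varepsilon_k^{1/\gamma}$ satisfies (6) for every $\varepsilon\in(0,2\rho]$. Then $\delta^2=\varepsilon^q/C_2$ with $q=2\gamma^{-(M+1)}$ and a constant $C_2$. If $X^{(t)}\ne X^{(s)}$, take $\varepsilon=\|X^{(t)}-X^{(s)}\|$. The first assertion forces $E^{(s)}-E^{(t)}>\delta^2$, which gives (5). □

The exponent $2$ of Lemma 1 cannot in general be kept in (5). In Example 1 with $L=1$, a subject that starts at a small $u>0$ and takes full steps tends to $0$, while the energy lost is of order $u^4$. There $q\ge4$ is necessary.

**Theorem 1.** *Let $f:[0,\infty)\to[0,1]$ be nonincreasing with $f(0)=1$, and suppose that one of the following holds:*

1. *$f$ is of exponential type, as are (2) and the Gaussian with or without a cutoff.*
2. *$f$ belongs to the dense $G_\delta$ subset $\mathcal G_r$ of $\mathcal K_r$, for some $r$.*
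3. *More generally, $f$ is regular and rigid.*

*Then, for all $N$, $p$, couplings, data and schedules as in Section 2, every $X_i^{(t)}$ in (1) converges.*

*Moreover, for any times $t_0<t_1<\cdots$, the number of $k$ with $\|X^{(t_{k+1})}-X^{(t_k)}\|\ge\varepsilon$ has a bound that depends only on $\varepsilon$, $f$, $N$, $p$, the couplings and a bound $\rho$ on $\|X^{(0)}\|$. In case 1,*
$$\sum_k\|X^{(t_{k+1})}-X^{(t_k)}\|^q\le C,$$
*where $C$ and $q$ depend only on $f$, $N$, $p$, the couplings and $\rho$. That number is then at most $C\varepsilon^{-q}$.*

*Proof.* Lemmas 3 and 4 reduce cases 1 and 2 to case 3. By Lemma 1, $E^{(t)}$ is nonincreasing and nonnegative, so it converges. Lemma 6 then shows that $X^{(t)}$ is a Cauchy sequence.

Each displacement of size at least $\varepsilon$ costs more than $\delta^2$ in energy, and $E^{(0)}$ is bounded on $B$. This bounds the number of such displacements. In case 1, sum (5) over $k$. □

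## 5. Application

In image segmentation the subjects are pixels, described by position and color. The couplings can confine interaction to a fixed window. The pixels may be updated in raster order or tile by tile, and a user may hold selected pixels fixed as seeds, or release them, at any time. Each of these procedures is a schedule. With Euclidean distance between feature vectors, Theorem 1 covers all of them, and the limit can be described as follows.

**Corollary 1.** *Let $f$ be (2). Under any schedule, $X^{(t)}$ converges to a configuration $X^*$. Suppose that a subject $i$ has $\sum_t\alpha_i^{(t)}=\infty$ and $|X_i^*-X_j^*|\ne r$ for all $j$. Then $X_i^*$ equals its weighted average in the configuration $X^*$. If both conditions hold for every subject, then any two subjects with $c_{ij}>0$ either have the same limit or have limits more than $r$ apart.*

*Proof.* Lemma 1 gives $\sum_t\alpha_i^{(t)}|G_i^{(t)}|^2/D_i^{(t)}<\infty$, and $D_i^{(t)}$ is bounded. The force on $i$ is continuous at $X^*$, so $G_i^{(t)}$ tends to the force $G_i^*$ at $X^*$. Since $\sum_t\alpha_i^{(t)}=\infty$, we must have $G_i^*=0$. If this holds for all $i$, then
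$$0=-\sum_i\langle X_i^*,G_i^*\rangle=\sum_{i<j}c_{ij}f(|X_i^*-X_j^*|)\,|X_i^*-X_j^*|^2,$$
and every term on the right vanishes. □

## 6. Conclusion

With its original proximity function (2), the self-updating process converges without any coordination among the subjects. The same is true for all functions of exponential type and for a generic member of $\mathcal K_r$. Earlier results cover every decreasing function by restricting the schedule, while Theorem 1 covers every schedule by restricting the function. Example 2 shows that the two restrictions cannot both be dropped.

We have not computed the constants $C$ and $q$, and we do not know whether rigidity is necessary. The proof does not treat functions that vanish continuously at the cutoff. It also does not treat non-Euclidean distances, such as the sum of coordinate differences in the image example of Chen and Shiu.
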